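\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}.\ }

\title{Quantized Stabilization without Sector Bounds: Resonance, Universal Alphabets, and the Cost of Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask which discrete-time linear plants can be globally exponentially stabilized by a nonlinear static state feedback with prescribed input levels. For the levels $0,\pm\rho^i$, $i\in\Z$, the obstruction is arithmetic. A stabilizable plant can be stabilized if and only if a diagonalizable quotient of it can, and this quotient retains only \emph{resonant} eigenvalues, those having a power in $\rho^{\Z}$. For rational single-input plants and squarefree integers $1/\rho\ge7$, the criterion is that no eigenvalue of modulus greater than one be resonant. A finite union of scaled sets of such levels stabilizes every stabilizable plant if and only if two of its ratios are multiplicatively independent. These results hold for the Krasovskii regularization of the loop. When the jumps of the feedback are convexified instead, the Elia--Mitter bound for single-input plants returns, with no assumption on Lyapunov functions: exactly for one unstable eigenvalue, and up to a factor $\sqrt{ek}$ for $k$ of them.
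\end{abstract}
\begin{IEEEkeywords}
Quantized control, discontinuous systems, Lyapunov stability, Diophantine approximation.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation and background}
\IEEEPARstart{A}{digital} actuator delivers only a discrete set of values. A linear plant driven by it is usually studied by enclosing the quantizer in a sector and seeking a quadratic Lyapunov function. Ferrante and Valmorbida \cite{FV} gave up both devices. They describe step nonlinearities exactly, after filling each jump with an interval, and they certify loops that have no quadratic certificate. Their paper closes by asking whether nonquadratic functions bring an advantage for global stability in discrete time. We address the synthesis side of this question: which plants can a given set of levels stabilize once both devices are dropped, and does it matter that the jumps are filled?

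The benchmark is due to Elia and Mitter \cite{EM} and Fu and Xie \cite{FX}. For $\rho\in(0,1)$, let
\[
\U_\rho\coloneqq\{0\}\cup\{\pm\rho^i: i\in\Z\},\qquad
\delta_\rho\coloneqq\frac{1-\rho}{1+\rho},
\]
and let $M(A)\coloneqq\prod\max\{1,|\lambda|\}$, the product running over the eigenvalues of the state matrix $A$ with multiplicity. The coarsest quantizer that quadratically stabilizes a single-input plant is logarithmic, and its limiting ratio is set by
\begin{equation}\label{eq:EM}
\delta_\rho M(A)<1 .
\end{equation}
Sector descriptions remain the basis of recent designs; see, e.g., \cite{ZLY,ZPZN}. Less conservative sufficient conditions follow from quantization-dependent \cite{GC} and Tsypkin-type \cite{ZDL} Lyapunov functions. For scalar plants, no causal controller improves on the threshold in \eqref{eq:EM} if the input gain varies arbitrarily in the sector \cite{RS}. Chaotic feedback gives practical stabilization of scalar plants with few levels, for almost all initial states \cite{FZ}. Arithmetic conditions appear in \cite{CP,BMP}, where they govern the density of reachable sets. Density alone does not provide the precision per input that stabilization requires.

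\subsection{Contributions and Outline of the Paper}
We consider the plant
\begin{equation}\label{eq:plant}
x^+=Ax+Bu,\qquad u\in\U^m,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and a given set of levels $\U$. The goal is global exponential stability (\emph{GES}) under a static, possibly nonlinear and discontinuous, state feedback. A number $\lambda\in\mathbb C$ is \emph{resonant} with $\rho$ if $\lambda^q\in\rho^\Z$ for some $q\in\nats$. The main results, all in Section~\ref{sec:main}, concern stabilizable pairs $(A,B)$.
\begin{itemize}
\item For every $\rho$, stabilization through $\U_\rho$ reduces exactly to the same problem for a diagonalizable quotient with resonant eigenvalues (Theorem~\ref{thm:core}). In the sufficient condition \eqref{eq:EM}, only resonant eigenvalues need to be counted, each of them once. For a fixed plant and any $\rho_0>0$, only finitely many $\rho\ge\rho_0$ fail.
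\item For $m=1$, rational $A$, and a squarefree integer $1/\rho\ge7$, stabilization is possible if and only if no eigenvalue of modulus greater than one is resonant (Theorem~\ref{thm:rational}).
\item A finite union of sets $c_i\U_{\rho_i}$ stabilizes \emph{all} stabilizable plants if and only if two of the $\rho_i$ are multiplicatively independent (Theorem~\ref{thm:universal}). The levels $0,\pm2^i,\pm3^j$ have this property. No floating-point format has it, even with unbounded exponents.
\item If the jumps are filled as in \cite{FV} and $m=1$, then \eqref{eq:EM} is necessary for plants with one eigenvalue of modulus greater than one. With $k$ such eigenvalues it is necessary up to a factor $\sqrt{ek}$ (Theorem~\ref{thm:convex}).
\end{itemize}
The key tool is developed in Section~\ref{sec:key}: without resonance, $N$ quantized inputs can reach every target with an error that is superexponentially small in $N$. A scalar relative of this effect is the sublinear length of greedy expansions in the numbers $2^i3^j$ \cite{DJM}. Here each time instant can be used only once, and modes of different moduli must be served together. Section~\ref{sec:ex} gives two examples that can be checked by hand. Our results concern existence, and Remark~\ref{rem:price} shows that large transients are unavoidable far beyond \eqref{eq:EM}.

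\subsection{Notation}
We write $\nats$ for the positive integers, $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$, $\|\cdot\|_\infty$ for the induced norms. The unit ball is $\mathbb B$, the convex hull is $\co$, and $\mathbf e_0,\dots,\mathbf e_{d-1}$ is the standard basis of $\R^d$. If $\X$ is an $A$-invariant subspace, the \emph{quotient by $\X$} is the plant induced by \eqref{eq:plant} on $\R^n/\X$, normed by the distance to $\X$.

\section{Problem setting and Key results}\label{sec:key}
\subsection{Modeling and structural properties}
An \emph{alphabet} is a set $\U=-\U\subset\R$ containing $0$ whose positive elements form a doubly infinite increasing sequence with limits $0$ and $\infty$. A \emph{feedback} is a map $f\colon\R^n\to\U^m$ with $|f(x)|\le c|x|$ for some $c$. Let $\mathbf f(x)\coloneqq\bigcap_{\epsilon>0}\overline{f(x+\epsilon\mathbb B)}$. We compare two regularizations of the closed loop:
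\begin{align}
x^+&\in Ax+B\,\mathbf f(x),\label{eq:K}\\
x^+&\in Ax+B\co\mathbf f(x).\label{eq:C}
\end{align}
The first is the discrete-time Krasovskii regularization \cite[Ch.~4]{GST}. The second fills the jumps. For a finite sum of steps, it is contained in the inclusion analyzed in \cite{FV}. The origin is GES if there are $c>0$ and $\sigma\in(0,1)$ such that all solutions obey $|x_t|\le c\sigma^t|x_0|$.

\begin{definition}
The plant is \emph{$\U$-stabilizable} if some feedback makes the origin GES for \eqref{eq:K}. It is \emph{steerable at rate} $\sigma\in(0,1)$ if there is $c$ such that every $x_0$ admits inputs in $\U^m$ with $|x_t|+|u_t|\le c\sigma^t|x_0|$ for all $t$.
\end{definition}

The first lemma is a version of the standard passage from controllability to control Lyapunov functions; cf.\ \cite{KT}.

\begin{lemma}\label{lem:clf}
The following items are equivalent:
\begin{itemize}
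\item[$(i)$] the plant is $\U$-stabilizable;
\item[$(ii)$] it is steerable at some rate;
\item[$(iii)$] there are $N$, $c$, and $\sigma<1$ such that every $x_0$ admits $k\in\{1,\dots,N\}$ and inputs in $\U^m$, bounded by $c|x_0|$, with $|x_k|\le\sigma|x_0|$.
\end{itemize}
\end{lemma}
\begin{proof}
Only $(iii)\Rightarrow(i)$ needs an argument. For $\epsilon\in(0,1)$, let
\[
J_k(x_0)\coloneqq\min_{u_t\in\U^m}\Big\{|x_k|+\epsilon\sum_{t<k}(|x_t|+|u_t|)\Big\}.
\]
The minimum exists because $\U$ is closed, and $J_k$ is Lipschitz as a minimum of uniformly Lipschitz functions. For small $\epsilon$, item $(iii)$ gives $\mu>1$ with $\min_{1\le k\le N}\mu^kJ_k(x)\le|x|=J_0(x)$ for all $x$. Put $V\coloneqq\min_{0\le k\le N}\mu^kJ_k$. Then $\epsilon|x|\le V(x)\le|x|$, and the minimum is attained at some $k\ge1$. Let $f(x)$ be the first input of a corresponding minimizer. For $u=f(x)$,
\[
V(x)\ge\epsilon|u|+\mu^kJ_{k-1}(Ax+Bu)\ge\epsilon|u|+\mu V(Ax+Bu).
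\]
Thus $f$ is a feedback. By continuity of $V$, the outer inequality holds for all $u\in\mathbf f(x)$, which gives GES.
\end{proof}

Since $V$ is Lipschitz, the loop also tolerates sufficiently small errors in $A$ and $B$, and sufficiently small relative errors in the measured state.

Steerability passes to quotients. Conversely, it lifts from the quotient by the stable spectral subspace, because a Schur block driven by exponentially decaying signals decays exponentially. Hence a stabilizable plant may be assumed \emph{reduced}: controllable, with all eigenvalues of modulus at least one. Quotients of reduced plants are reduced.

We use \cite{EM,FX} in the following form. \emph{Let $m=1$, let $(A,B)$ be stabilizable with no eigenvalue of modulus one, and let \eqref{eq:EM} hold. Then there are a feedback with values in $\U_\rho$ and a quadratic norm such that $|Ax+Bf(x)|_P\le|x|_P$ for all $x$.}

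\begin{lemma}\label{lem:EM}
Let the plant be reduced, and let $\psi$ be the minimal polynomial of $A$. If $\sigma\in(0,1)$ and $\delta_\rho|\psi(0)|<\sigma^n$, then the plant is steerable through $\U_\rho$ at rate $\sigma$.
\end{lemma}
\begin{proof}
The subspaces reachable from the first $i$ inputs, $i=1,\dots,m$, put $(A,B)$ in block triangular form with controllable single-input diagonal blocks $(A_i,b_i)$ \cite{W}. Inputs whose block is empty are set to zero. Each $A_i$ is cyclic, so its characteristic polynomial divides $\psi$ and $M(A_i)\le|\psi(0)|$. Pick $\sigma_1<\sigma$ with $\delta_\rho|\psi(0)|<\sigma_1^n$, and apply the quoted result to $(A_i/\sigma_1,b_i/\sigma_1)$. Each block then contracts a norm by the factor $\sigma_1$, so the cascade decays at rate $\sigma$.
\end{proof}

\begin{definition}
An $A$-invariant subspace $\X$ is \emph{$\epsilon$-free} if, for arbitrarily large $N$, there is $c_N$ such that every $y\in\X$ admits $u_t\in\U^m$ with $|u_t|\le c_N|y|$ and
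\[
\Big|y-\sum_{t=0}^{N-1}A^tBu_t\Big|\le\epsilon^N|y|.
\]
It is \emph{free} if it is $\epsilon$-free for every $\epsilon>0$.
\end{definition}

\begin{lemma}\label{lem:ext}
For each $\sigma\in(0,1)$ there are $\epsilon,\sigma'\in(0,1)$, depending only on $\sigma$ and $\|A\|$, with the following property. If $\X$ is $\epsilon$-free and the quotient by $\X$ is steerable at rate $\sigma$, then the plant is steerable at rate $\sigma'$.
\end{lemma}
\begin{proof}
Let $a\coloneqq1+\|A\|$, pick $L\in\nats$ with $a\sigma^L\le1/2$, and let $\epsilon\coloneqq a^{-L-1}/2$. Steer the quotient for $LN$ steps. For some $c$ independent of $N$ and $x_0$,
\[
\dist(x_{LN},\X)\le c\sigma^{LN}|x_0|,\qquad |x_{LN}|\le ca^{LN}|x_0|.
\]
Write $A^Nx_{LN}=z-y$ with $y\in\X$ and $z\perp\X$. Then $|z|\le c2^{-N}|x_0|$ and $|y|\le ca^{(L+1)N}|x_0|$. Apply, in reverse order, the $N$ inputs that approximate $y$. The final state has norm at most $2c2^{-N}|x_0|$, which is at most $(2/3)^N|x_0|$ for a large admissible $N$. Repeating this block gives the rate $\sigma'=(2/3)^{1/(L+1)}$.
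\end{proof}

\subsection{Superexponential approximation by quantized inputs}
The mechanism is as follows. Suppose that the effects of $K$ time instants lie nearly in arithmetic progression. Then two opposite inputs produce an integer digit of size up to $K/2$, and so gain a factor of order $K$ in precision.

\begin{lemma}\label{lem:digit}
Let $K$ be a multiple of $8$ with $\rho K>3$. For $0\le l<d$ and $0\le k<K$, let $\omega_l>0$, and let $v_{l,k}\in\R^d$ satisfy
\begin{equation}\label{eq:AP}
|v_{l,k}-v_{l,k'}-(k-k')\mathbf e_l|_\infty\le1/d .
\end{equation}
Then every $y\in\R^d$ admits $u_{l,k}\in\U_\rho$ with $|u_{l,k}|\omega_l\le|y|_\infty$, with $\sum_ku_{l,k}=0$ for each $l$, and with
\[
\Big|y-\sum_{l,k}u_{l,k}\omega_lv_{l,k}\Big|_\infty\le\vartheta|y|_\infty,\qquad
\vartheta\coloneqq\Big(\frac3{\rho K}\Big)^{K/8}.
\]
\end{lemma}
\begin{proof}
We perform $K/8$ rounds, stopping if the remainder vanishes. Let $z\ne0$ be the current remainder. For each $l$, choose $s_l\in\omega_l\rho^\Z$ with $\rho K/2<|z|_\infty/s_l\le K/2$, and let $j_l$ be an integer nearest to $z_l/s_l$. If $j_l\neq0$, there are at least $K/2$ pairs $(k,k')$ with $k-k'=j_l$. Fewer than $K/4$ indices have been used for this $l$, and each belongs to at most two pairs. So some pair is unused, and we set $u_{l,k}=-u_{l,k'}=s_l/\omega_l$. By \eqref{eq:AP}, the new remainder has norm at most $\frac32\max_ls_l\le3|z|_\infty/(\rho K)$. Unused inputs are set to zero.
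\end{proof}

A power of $\rho$ can offset only one eigenvalue modulus at a time. The next lemma separates the moduli by using widely spaced instants.

\begin{lemma}\label{lem:sep}
Let $F\in\R^{d\times d}$ be invertible, with eigenvalue moduli $r_1<r_2<\cdots$, and let $(F,g)$ be controllable, $g\in\R^d$. There is $c_0$ such that, along a sequence of integers $T\to\infty$ and for suitable $\omega_{l,T}>0$, the matrix $P_T$ with columns $F^{lT}g/\omega_{l,T}$, $0\le l<d$, is invertible, $\|P_T^{\pm1}\|_\infty\le c_0^T$, and
\[
F_T\coloneqq P_T^{-1}FP_T\longrightarrow\bar F=\textstyle\bigoplus_j\bar F_j .
\]
Here $\bar F_j$ is diagonalizable over $\mathbb C$, and its eigenvalues are those of $F$ of modulus $r_j$.
\end{lemma}
\begin{proof}
Write $F=S\exp(Z)$ with commuting real matrices, $S$ diagonalizable over $\mathbb C$ and $Z$ nilpotent. Let $\mathcal V_j$ be the spectral subspace for the modulus $r_j$, let $g_j$ be the component of $g$ in it, and define $R\coloneqq S/r_j$ on $\mathcal V_j$. The powers of $R$ lie in a compact group, so $R^T\to R$ along some sequence $T\to\infty$.

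Split $\{0,\dots,d-1\}$ into consecutive intervals $I_1,I_2,\dots$ with $|I_j|=\dim\mathcal V_j$. Put $\alpha_1=1$ and $\alpha_{j+1}=\alpha_j(r_j/r_{j+1})^{\max I_j+1/2}$. For $l\in I_j$, the numbers $\alpha_ir_i^l$ then have a strict maximum at $i=j$. Set $\omega_{l,T}\coloneqq(\alpha_jr_j^l)^T$.

Let $g_\lambda$ be the component of $g$ in the generalized eigenspace of $\lambda$. By controllability, the nonzero vectors $Z^kg_\lambda$ form a basis of $\mathbb C^d$. Let $D_T$ multiply $Z^kg_\lambda$ by $\alpha_j^TT^{-k}$, where $|\lambda|=r_j$. Then $D_T$ is real, commutes with $S$, and satisfies $D_TZD_T^{-1}=Z/T$. For $l\in I_j$,
\[
\frac{D_TF^{lT}g}{\omega_{l,T}}=\sum_i\Big(\frac{\alpha_ir_i^l}{\alpha_jr_j^l}\Big)^{T}R^{lT}\exp(lZ)g_i\to(F/r_j)^lg_j .
\]
These limits, for $l\in I_j$, form a basis of $\mathcal V_j$. Thus $D_TP_T$ tends to an invertible matrix $\bar P$, which also gives the bound on $P_T^{\pm1}$. Finally,
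$F_T=(D_TP_T)^{-1}S\exp(Z/T)D_TP_T\to\bar P^{-1}S\bar P$,
and this limit is block diagonal with blocks indexed by the $I_j$.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $(F,g)$ be as in Lemma~\ref{lem:sep}, and let $\epsilon,\rho_0\in(0,1)$. There is $\bar q$ with the following property. If $\rho\in[\rho_0,1)$ and $\lambda^q\notin\rho^\Z$ for all eigenvalues $\lambda$ of $F$ and all $1\le q\le\bar q$, then $\R^d$ is $\epsilon$-free for the plant $(F,g)$ with alphabet $\U_\rho$.
\end{proposition}
\begin{proof}
Let $c_1\coloneqq1+\max\{\|\bar F\|_\infty,\|\bar F^{-1}\|_\infty\}$. Choose a multiple $K$ of $8$ with $\rho_0K>3$ and
\begin{equation}\label{eq:Kchoice}
2c_0^2c_1^2\big(3/(\rho_0K)\big)^{1/16}\le\epsilon^d .
\end{equation}

\step{A return close to the identity}
Apply Dirichlet's simultaneous approximation theorem to the at most $2d$ numbers $\log r_j/\log(1/\rho)$ and $\arg\lambda/(2\pi)$. For each $\tau\in\nats$, it gives $1\le q\le\tau^{2d}$ and integers $p_j$ such that, whenever $|\lambda|=r_j$, the number $\rho^{p_j}\lambda^q$ has a logarithm of modulus at most $(\log(1/\rho_0)+2\pi)/\tau$. The matrix $E\coloneqq\bigoplus_j\rho^{p_j}\bar F_j^q$ is diagonal in a fixed eigenbasis of $\bar F$. So we can fix $\tau$, independently of $\rho$, such that
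\[
\|E-I\|_\infty\le\eta\coloneqq1/(4dK^2).
\]
Let $\bar q\coloneqq\tau^{2d}$. By hypothesis, $H\coloneqq(E-I)^{-1}$ exists.

\step{One group of instants}
For $l\in I_j$ and $0\le k<K$, let $v_{l,k}\coloneqq\rho^{kp_j}HF_T^{kq}\mathbf e_l$. As $T\to\infty$, this tends to $HE^k\mathbf e_l$. For $k'<k$, the matrix $H(E^k-E^{k'})=\sum_{i=k'}^{k-1}E^i$ differs from $(k-k')I$ by at most $K((1+\eta)^K-1)\le1/(2d)$. Hence \eqref{eq:AP} holds for large $T$.

Define the norm $|y|_*\coloneqq|HP_T^{-1}y|_\infty$, and note that
$HP_T^{-1}F^{lT+kq}g=\rho^{-kp_j}\omega_{l,T}v_{l,k}$.
Since $\U_\rho$ is invariant under powers of $\rho$, Lemma~\ref{lem:digit} gives, for every $y$, inputs in $\U_\rho$ with
\begin{equation}\label{eq:packet}
\Big|y-\sum_{l,k}u_{l,k}F^{lT+kq}g\Big|_*\le\vartheta|y|_* .
\end{equation}
Moreover, $H$ commutes with $\bar F$, so $HF_T^{\pm1}H^{-1}\to\bar F^{\pm1}$. Thus, for large $T$, the norms of $F^{\pm1}$ induced by $|\cdot|_*$ are at most $c_1$.

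\step{Filling the horizon}
Let $0=t_1<\dots<t_J$ be the integers $i+Kqi'$ with $0\le i<q$ and $0\le i'<\lfloor T/(Kq)\rfloor$. For $T\ge Kq$ we have $J\ge T/(2K)$. The exponents $t_s+kq+lT$ are pairwise distinct and smaller than $N\coloneqq dT$. Start from $y_0=y$. At stage $s$, apply \eqref{eq:packet} to $F^{-t_s}y_{s-1}$ and put
\[
y_s\coloneqq y_{s-1}-\sum_{l,k}u_{l,k}F^{t_s+kq+lT}g .
\]
Then $|F^{-t_s}y_s|_*\le\vartheta|F^{-t_s}y_{s-1}|_*$. Passing from $t_s$ to $t_{s+1}$ costs a factor at most $c_1^{t_{s+1}-t_s}$, and returning from $t_J$ to $0$ costs at most $c_1^{T}$. Therefore $|y_J|_*\le c_1^{2T}\vartheta^J|y|_*$, and
\[
|y_J|\le C(c_0c_1)^{2T}\big(3/(\rho_0K)\big)^{T/16}|y|,
\]
with $C$ independent of $T$. Once $C\le2^T$, \eqref{eq:Kchoice} gives $|y_J|\le\epsilon^N|y|$. For fixed $T$, the input bound of Lemma~\ref{lem:digit} shows that all inputs are at most a constant times $|y|$.
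\end{proof}

Resonant modes can be left exactly untouched by suitable input words. Given a list $\lambda_1,\dots,\lambda_k$ of resonant numbers, choose $q$ with all $\lambda_i^q\in\rho^\Z$, and put
\begin{equation}\label{eq:word}
h(z)\coloneqq\prod_{i=1}^k\big(z^{2^iq}-\lambda_i^{2^iq}\big),
\end{equation}
with $h=1$ for the empty list. This polynomial is divisible by $\prod_i(z-\lambda_i)$, and all its roots are resonant. Its coefficients lie in $\U_\rho$, because the numbers $2^i$ have distinct subset sums. Define also the real polynomial
\[
\pi_\rho(z)\coloneqq\prod_\lambda(z-\lambda),
\]
where $\lambda$ runs over the \emph{distinct} resonant eigenvalues of $A$ with $|\lambda|\ge1$.

\begin{proposition}\label{prop:free}
If the plant is reduced and $\pi_\rho(A)\ne0$, then $\im\pi_\rho(A)$ contains a nonzero subspace that is free for $\U_\rho$.
\end{proposition}
\begin{proof}
We distinguish two cases.

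\step{Some eigenvalue is not resonant}
Form $h$ from the resonant eigenvalues, listed with multiplicity. The image of $h(A)$ is the nonresonant spectral subspace, which lies in $\im\pi_\rho(A)$. By controllability, $g\coloneqq h(A)b\neq0$ for some column $b$ of $B$. Let $\X$ be the smallest invariant subspace containing $g$.

Choose a prime $L>\deg h$ such that distinct eigenvalues of $A$ have distinct $L$th powers, and let $F\coloneqq A^L|_\X$. The map $z\mapsto z^L$ is injective on the spectrum and has nonzero derivative there. So $A|_\X$ is a polynomial in $F$, and $(F,g)$ is controllable. No eigenvalue of $F$ is resonant, so Proposition~\ref{prop:approx} applies for every $\epsilon$. In
$\sum_{t<N}u_tF^tg=\sum_{t<N}u_tA^{Lt}h(A)b$,
the copies of $h$ do not overlap. This sum therefore comes from $LN$ inputs in $\U_\rho$, and $\X$ is free.

\step{All eigenvalues are resonant}
Now $A$ is invertible and not diagonalizable. Choose $q$ with $\lambda^q\in\rho^\Z$ for all eigenvalues. Then $A^q$ has an eigenvalue $\theta\in\rho^\Z$ with a nontrivial Jordan block. Let $\mathcal G$ be its generalized eigenspace, and let $E\coloneqq A^q/\theta$. For a column $b$ of $B$, let $s$ be the least exponent for which $(E-I)^s$ kills the component of $b$ in $\mathcal G$. By controllability, we can choose $b$ with $s\ge2$.

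Form $h$ from the eigenvalues with $\lambda^q\ne\theta$, listed with multiplicity, and $s-2$ copies of $\theta^{1/q}$. The factors of the first kind kill the spectral complement of $\mathcal G$ and are invertible on $\mathcal G$. On $\mathcal G$, each factor of the second kind is $E-I$ times an invertible polynomial in $E$. Hence $g\coloneqq h(A)b$ satisfies
\[
g'\coloneqq(E-I)g\ne0,\qquad Eg'=g',\qquad E^kg=g+kg'.
\]
The span $\X$ of $A^lg'$, $0\le l<q$, is invariant. Modulo $\im\pi_\rho(A)$, the matrix $E$ is diagonalizable, so $(E-I)^2g=0$ forces $g'\in\im\pi_\rho(A)$. Thus $\X\subset\im\pi_\rho(A)$.

Fix $L$ with $Lq>q+\deg h$. For $0\le l<q$ and $0\le k<K$, the instants $t_{l,k}\coloneqq l+Lq(lK+k)$ are more than $\deg h$ apart. If $\sum_ku_{l,k}=0$, then
\[
\sum_ku_{l,k}\theta^{-L(lK+k)}A^{t_{l,k}}h(A)b=\Big(\sum_ku_{l,k}Lk\Big)A^lg'.
\]
Write $y\in\X$ as $\sum_ly_lA^lg'$, with $y_l$ linear in $y$. Apply Lemma~\ref{lem:digit} to each $y_l$, with $d=1$, $v_{0,k}=k$, and $\omega_0=L$. We obtain $N=Lq^2K$ inputs in $\U_\rho$ with error at most $C(3/(\rho K))^{K/8}|y|$, where $C$ is independent of $K$. Letting $K\to\infty$ shows that $\X$ is free.
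\end{proof}

\subsection{A counting bound under resonance}
Under resonance, different instants offer the same effects, and few distinct sums are available.

\begin{lemma}\label{lem:count}
Let $\xi^+=F\xi+gu$ be a $\U$-stabilizable single-input plant of order $d$. Suppose that $|F\xi|_\circ=r|\xi|_\circ$ for all $\xi$, for some norm $|\cdot|_\circ$ and some $r>1$. If the set $\{F^tgu:t\in\Z,\,u\in\U\}$ has at most $2\nu$ elements with norm in $[1/r,1)$, where $\nu\in\nats$, then $r^d\le6\nu$.
\end{lemma}
\begin{proof}
Every $\xi_0$ in a small ball can be steered to zero with $|gu_t|_\circ<1$, and then $\xi_0=-\sum_{t\ge0}F^{-t-1}gu_t$. Keep only the terms with $t<N$ and norm at least $r^{-N}$. The error is at most $(N+1/(r-1))r^{-N}$.

The set in the statement is symmetric and invariant under $F^{\pm1}$. Hence, up to sign, the kept terms belong to a fixed set of at most $\nu N$ vectors. Their sum is determined by a point of $\Z^{\nu N}$ of $1$-norm at most $N$. For $z\in(0,1)$, the number of such points is at most $z^{-N}(\frac{1+z}{1-z})^{\nu N}$. For $z=1/(2\nu)$, this is at most $(6\nu)^N$, since $(\frac{2\nu+1}{2\nu-1})^\nu\le3$. Comparing volumes shows that $(6\nu)^NN^dr^{-dN}$ stays bounded away from zero, which proves the claim.
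\end{proof}

\section{Stabilizability Analysis}\label{sec:main}
We can now prove the main results. The \emph{resonant core} of the plant is its quotient by $\im\pi_\rho(A)$. Its state matrix is diagonalizable over $\mathbb C$ and has minimal polynomial $\pi_\rho$. If $\pi_\rho=1$, the core has dimension zero and is trivially stabilizable.

\begin{theorem}\label{thm:core}
Let $(A,B)$ be stabilizable.
\begin{itemize}
\item[$(i)$] For every $\rho\in(0,1)$, the plant is $\U_\rho$-stabilizable if and only if its resonant core is.
\item[$(ii)$] The plant is $\U_\rho$-stabilizable if $\delta_\rho|\pi_\rho(0)|<1$. This holds, in particular, if no eigenvalue of modulus greater than one is resonant.
\item[$(iii)$] For every $\rho_0\in(0,1)$, the plant is $\U_\rho$-stabilizable for all but finitely many $\rho\in[\rho_0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Taking the quotient by an invariant subspace of $\im\pi_\rho(A)$ changes neither $\pi_\rho$ nor the core. The stable spectral subspace is such a subspace, so we may assume that the plant is reduced. We use Lemma~\ref{lem:clf} throughout.

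\step{Proof of $(i)$ and $(ii)$}
Necessity in $(i)$ holds for any quotient. For sufficiency, argue by induction on $n$. If $\pi_\rho(A)=0$, the plant is its own core. Otherwise, Proposition~\ref{prop:free} gives a nonzero free subspace whose quotient has the same core, and Lemma~\ref{lem:ext} completes the induction. Item $(ii)$ follows by applying Lemma~\ref{lem:EM} to the core.

\step{Proof of $(iii)$}
Repeat the construction in the first case of Proposition~\ref{prop:free}, but form $h$ only from the eigenvalues that are roots of unity. Then $h$ has coefficients $0,\pm1$, and $\X$, $L$, $F$, $g$ do not depend on $\rho$. No eigenvalue of $F$ is a root of unity. Iterating gives a finite chain of quotients, independent of $\rho$, whose last member has only roots of unity as eigenvalues. By Lemma~\ref{lem:EM}, that member is steerable at one rate for all $\rho\ge\rho_0$.

Now go back up the chain. At each step, Lemma~\ref{lem:ext} requires one value of $\epsilon$ and returns one rate, both independent of $\rho$. By Proposition~\ref{prop:approx}, there is thus an integer $\hat q$ such that $\rho\ge\rho_0$ can fail only if $\lambda^q\in\rho^\Z$ for some $q\le\hat q$ and some eigenvalue $\lambda$ of $A$ that is not a root of unity. In that case $|\lambda|>1$ and $\rho=|\lambda|^{-q/p}$ with $p\in\nats$. These values accumulate only at $1$, and Lemma~\ref{lem:EM} covers all $\rho$ close to $1$.
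\end{proof}

The restriction $\rho\ge\rho_0$ cannot be removed. For the scalar plant $x^+=ax+u$ with $a>6$, Lemma~\ref{lem:count} with $\nu=1$ excludes every $\rho=a^{-j}$, $j\in\nats$.

For rational plants, a resonant eigenvalue comes with all its algebraic conjugates. This leads to an explicit criterion.

\begin{theorem}\label{thm:rational}
Let $m=1$ and $A\in\Q^{n\times n}$, and let $\beta=1/\rho\ge7$ be a squarefree integer. The plant is $\U_\rho$-stabilizable if and only if $(A,B)$ is stabilizable and no eigenvalue of $A$ satisfies $\lambda^q=\beta^p$ with $p,q\in\nats$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:core}$(ii)$. For necessity, suppose that the plant is $\U_\rho$-stabilizable, hence stabilizable, and has such an eigenvalue $\lambda$.

\step{Reduction to an inequality}
Let $\psi$ be the minimal polynomial of $\lambda$ over $\Q$, of degree $d$, and let $\mathbb K\coloneqq\Q(\lambda)$. The roots of $\psi$ are eigenvalues of $A$, all of modulus $r=|\lambda|>1$. The quotient by $\im\psi(A)$ is therefore controllable with characteristic polynomial $\psi$. It is isomorphic to $\xi^+=\lambda\xi+u$ on $\mathbb K\otimes_\Q\R$, which we norm by the largest modulus over the embeddings of $\mathbb K$ in $\mathbb C$.

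Each element of the group $G\coloneqq\{\pm\beta^i\lambda^t:i,t\in\Z\}$ has a power in $\beta^\Z$, so all its conjugates have the same modulus. These moduli form a group $\beta^{\Z/\kappa}$ with $\kappa\in\nats$, and $r=\beta^{s/\kappa}$ with $s\in\nats$. The elements of $G$ of modulus one are roots of unity in $\mathbb K$, and they form a cyclic group of even order $w$. Thus $ws$ elements of $G$ have norm in $[1/r,1)$, and Lemma~\ref{lem:count} gives $\beta^{sd/\kappa}\le3ws\le(3w)^s$. That is,
\begin{equation}\label{eq:arith}
\beta^{d/\kappa}\le3w .
\end{equation}

\step{Inequality \eqref{eq:arith} is impossible}
Let $\mathbb L\subset\mathbb K$ be the $w$th cyclotomic field. Then $d=d'\varphi(w)$, where $d'=[\mathbb K:\mathbb L]$ and $\varphi$ is Euler's function. An element $\gamma\in G$ of modulus $\beta^{1/\kappa}$ satisfies $\gamma^{\kappa w}=\beta^w$. Its relative norm $\zeta\in\mathbb L$ therefore satisfies $\zeta^{\kappa w}=\beta^{wd'}$.

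Suppose that $w\in\{2,4,6\}$. Some prime at least $5$ divides $\beta$ exactly once, and this prime is unramified in $\mathbb L$. Taking valuations shows that $\kappa$ divides $d'$. Hence $\beta^{d/\kappa}\ge7^{\varphi(w)}>3w$.

Suppose that $w\ge8$. Complex conjugation commutes with the automorphisms of $\mathbb L$, so every conjugate of $\zeta\bar\zeta$ equals $\beta^{2d'/\kappa}$. This number is therefore rational, and $2d'/\kappa\in\nats$. Since $\varphi(w)\ge\max\{4,\sqrt w\}$ for $w>6$, we get
$\beta^{d/\kappa}\ge7^{\varphi(w)/2}>3\varphi(w)^2\ge3w$.
Both cases contradict \eqref{eq:arith}.
\end{proof}

For the levels $0,\pm10^i$, condition \eqref{eq:EM} reads $M(A)<11/9$. By Theorem~\ref{thm:rational}, these levels stabilize $x^+=ax+u$ for every integer $a\ge2$ except the powers of ten.

Call an alphabet \emph{universal} if every stabilizable plant, of any order and with any number of inputs, is $\U$-stabilizable.

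\begin{theorem}\label{thm:universal}
Let $\U=\bigcup_{i=1}^kc_i\U_{\rho_i}$, with $c_i>0$ and $\rho_i\in(0,1)$. Then $\U$ is universal if and only if $\log\rho_i/\log\rho_j$ is irrational for some $i,j$.
\end{theorem}
\begin{proof}
Assume that $\log\rho_1/\log\rho_2\notin\Q$. We argue by induction on the order of a reduced plant. If all eigenvalues have modulus one, apply Lemma~\ref{lem:EM} to $(A,c_1B)$. Otherwise, some eigenvalue has modulus greater than one, and it cannot be resonant with both $\rho_1$ and $\rho_2$. So $\pi_{\rho_i}(A)\ne0$ for some $i\in\{1,2\}$. Proposition~\ref{prop:free}, applied to $(A,c_iB)$, gives a nonzero subspace that is free for $c_i\U_{\rho_i}$, hence for $\U$. Lemma~\ref{lem:ext} completes the induction.

Conversely, if all the ratios of logarithms are rational, then every $\rho_i$ is a power of one number $\rho\in(0,1)$. Lemma~\ref{lem:count} applies to $x^+=\rho^{-p}x+u$ with $\nu=kp$. Its conclusion $\rho^{-p}\le6kp$ fails for large $p$.
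\end{proof}

The alphabet $\U_{\rho_1}\cup\U_{\rho_2}$ has, asymptotically, at most $\sum_i1/\log(1/\rho_i)$ positive levels per unit of logarithmic scale. Hence there are universal alphabets of arbitrarily small density.

\begin{remark}\label{rem:price}
The price is paid in the transient. Consider $x^+=ax+u$ with $a\ge2$, and suppose that $\U$ has at most $\nu$ levels in each interval $[s,as)$, $s>0$. If every $x_0$ admits inputs with $|x_t|\le\Gamma|x_0|$ for all $t$, then
\[
\Gamma\ge\frac{e^N}{2a(N+1)},\qquad N\coloneqq\Big\lfloor\frac a{2e\nu}\Big\rfloor .
\]
Indeed, each $x_0\in[-1,1]$ equals $-\sum_ta^{-t-1}u_t$ with $|u_t|<U\coloneqq2a\Gamma$. Drop the terms with $t\ge N$ or $|u_t|<Ua^{t+1-N}$. The error is at most $(N+1)Ua^{-N}$, and at most $(2\nu N)^N\le(a/e)^N$ sums remain. Comparing lengths gives the bound. For a fixed alphabet as in Theorem~\ref{thm:universal}, $\nu=O(\log a)$, so $\log\Gamma$ grows at least like $a/\log a$.
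\end{remark}

We turn to the convexified loop \eqref{eq:C}. Here a topological obstruction replaces the arithmetic one.

\begin{theorem}\label{thm:convex}
Let $m=1$, let $\U$ be any alphabet, and let $\lambda_1,\dots,\lambda_k$, $k\ge1$, be the eigenvalues of $A$ of modulus greater than one, with multiplicity. Suppose that some feedback makes the origin GES for \eqref{eq:C}. Then, for any consecutive positive levels $\ell<\ell'$ and with $\delta\coloneqq(\ell'-\ell)/(\ell'+\ell)$,
\begin{equation}\label{eq:convex}
\prod_{i=1}^k(|\lambda_i|-1)<\frac1\delta-1,\qquad \delta M(A)<\sqrt{ek}.
\end{equation}
If $k=1$, $\U=\U_\rho$, and $(A,B)$ is stabilizable, such a feedback exists if and only if \eqref{eq:EM} holds.
\end{theorem}
\begin{proof}
The map $\co\mathbf f$ is upper semicontinuous, and its values are compact intervals with endpoints in $\U$. Hence
\[
O\coloneqq\{x:\co\mathbf f(x)\subset[-\ell,\ell]\}=\{x:\co\mathbf f(x)\subset(-\ell',\ell')\}
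\]
is an open neighborhood of the origin. Let $\Omega$ be the set of states all of whose solutions stay in $O$. It is forward invariant and contains the origin. It is open, because GES leaves only finitely many instants to be checked on any bounded set.

\step{Chords of $\Omega$ along $B$ are short}
Let $x,x+JB\in\Omega$ with $J>0$. Take a solution from each point, and let $\tilde x_t,\tilde u_t$ be the differences of their states and inputs, so that $\tilde x_0=JB$ and $|\tilde u_t|\le2\ell$. On the open unit disc,
\[
(I-zA)\sum_{t\ge0}\tilde x_tz^t=B\phi(z),\qquad\phi(z)\coloneqq J+\sum_{t\ge0}\tilde u_tz^{t+1}.
\]
GES implies that $(A,B)$ is stabilizable. So $(I-zA)^{-1}B$ has a pole at $z_i\coloneqq1/\lambda_i$ whose order is the multiplicity of $\lambda_i$. Therefore $\phi(z)/\prod_i(z-z_i)$ is analytic in the disc, and its value at $0$ has modulus $JM(A)$. That value is the constant coefficient of the Laurent series $\phi(z)z^{-k}\prod_i\sum_{j\ge0}(z_i/z)^j$, valid for $\max_i|z_i|<|z|<1$. This coefficient involves only the $\tilde u_t$, so its modulus is at most $2\ell\prod_i(1-|z_i|)^{-1}$. Thus
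\begin{equation}\label{eq:chord1}
\textstyle\prod_i(|\lambda_i|-1)\le2\ell/J .
\end{equation}
Next, as in \cite{BBBP}, apply Jensen's formula on a circle of radius $s<1$. Bounding the geometric mean of $|\phi|$ by its quadratic mean gives $(Js^kM(A))^2\le J^2+4\ell^2s^2/(1-s^2)$. For $s^2=k/(k+1)$, this yields
\begin{equation}\label{eq:chord2}
M(A)^2\le e\big(1+k(2\ell/J)^2\big).
\end{equation}

\step{Some chord is longer than $\ell'-\ell$}
By \eqref{eq:chord1}, $\Omega\ne\R^n$, so $\partial\Omega$ is a nonempty closed set that misses the origin. No solution can stay in it forever. Hence there is $x\in\partial\Omega$ such that the segment $\Sigma\coloneqq Ax+B\co\mathbf f(x)$ misses $\partial\Omega$.

Approaching $x$ from within $\Omega$ gives $u\in\mathbf f(x)\cap[-\ell,\ell]$ with $Ax+Bu\in\overline\Omega$. As $\Sigma$ is connected, $\Sigma\subset\Omega$. Since $x\notin\Omega$, it follows that $x\notin O$. So the interval $\co\mathbf f(x)$ contains both $u$ and a point of modulus at least $\ell'$. Because $\Omega$ is open, $\Sigma$ extends to a chord with $J>\ell'-\ell$, that is, with $2\ell/J<1/\delta-1$. Now \eqref{eq:chord1} and \eqref{eq:chord2} give \eqref{eq:convex}, since $1+k(1/\delta-1)^2\le k/\delta^2$.

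\step{The case $k=1$}
For $\U_\rho$ we have $\delta=\delta_\rho$, and the first inequality in \eqref{eq:convex} is \eqref{eq:EM}. Conversely, assume \eqref{eq:EM}, and apply the result of \cite{EM,FX} to $(A/\sigma,B/\sigma)$ with $\sigma<1$ close to $1$. We get $|Ax+Bu|_P\le\sigma|x|_P$ for $u=f(x)$. By continuity and convexity of the norm, this extends to all $u\in\co\mathbf f(x)$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:convex}, no alphabet stabilizes all stabilizable plants in the sense of \eqref{eq:C}. Filling the jumps is thus a much stronger requirement than robustness to small perturbations. Whenever \eqref{eq:convex} fails, the stabilizing feedbacks constructed above cannot be certified through \eqref{eq:C} by any class of Lyapunov functions.
\end{remark}

\section{Numerical Examples}\label{sec:ex}
Both examples use the levels $0,\pm2^i$, for which \eqref{eq:EM} reads $M(A)<3$.

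\begin{example}[Beyond the sector bound]
Let $x^+=5x+u$. Up to a sign and a power of two, every nonzero state satisfies $25x_0\in[16,32]$. The symmetric set of numbers $5u_0+u_1$ contains
\[
16,\ 17\tfrac14,\ 18,\ 19,\ 20,\ 21,\ 22,\ 24,\ 26,\ 28,\ 29\tfrac12,\ 30\tfrac34,\ 32 .
\]
If $25x_0$ lies between two neighbors of ratio less than $13/12$, cancelling the nearer one gives $|x_2|<|x_0|$. The two other gaps leave only $x_0\in[\frac{11}{12},\frac{12}{13}]$ and $x_0=1$ uncovered. For these, the inputs $(-4,\frac14,-16)$ and $(0,\frac12,-128)$ give $|x_3|<0.64$ and $|x_3|=\frac12$, respectively. By compactness, Lemma~\ref{lem:clf}$(iii)$ holds. In both triples, a small early input cancels in advance the rounding error of a large later one. By Theorem~\ref{thm:convex}, no feedback stabilizes the convexified loop.
\end{example}

\begin{example}[Rational eigenvalues]
Consider a stabilizable single-input plant whose eigenvalues of modulus greater than one are rational. It is $\U_{1/2}$-stabilizable if and only if it has no eigenvalue $\pm2^p$ with integer $p\ge2$, and does not have both $2$ and $-2$. Sufficiency is Theorem~\ref{thm:core}$(ii)$, since $|\pi_{1/2}(0)|\le2$.

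For necessity, we claim that no sum of at most $N$ signed powers of two lies at distance less than $1/6$ from $4^N/3$. Such a sum is not an integer, and we may take its exponents distinct. Removing the terms with negative exponents leaves fewer than $N$ terms, whose sum is
\[
\frac{4^N-1}3=\sum_{i=0}^{N-1}4^i\quad\text{or}\quad\frac{4^N+2}3=2\cdot4^{N-1}-\sum_{i=0}^{N-2}2\cdot4^i .
\]
Both expansions have $N$ terms and no adjacent exponents. Such expansions use the fewest possible signed powers of two \cite{R}, which proves the claim.

An eigenvalue $\pm2^p$ with $p\ge2$ gives a quotient $\xi^+=\pm2^p\xi+u$. From $\xi_0=1/3$, the claim with $N=pt/2$ gives $|\xi_t|\ge1/6$ for all even $t$. If both $2$ and $-2$ occur, the mean $\zeta$ of the two quotient states obeys $\zeta_{t+2}=4\zeta_t+u_{t+1}$, and the claim applies again.

Thus the eigenvalue $4$ cannot be stabilized, whereas $5$, $1000$, and a Jordan block of any size at $2$ can.
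\end{example}

\section{Conclusion}
Without sector bounds and quadratic Lyapunov functions, the reach of a logarithmic alphabet is decided by the resonant core of the plant. This gives an explicit criterion for rational single-input plants in squarefree bases at least seven. The same tools characterize the finite unions of logarithmic alphabets that stabilize every stabilizable plant. For single-input plants, filling the jumps restores a limit of Elia--Mitter type, whatever Lyapunov function is used.

Two questions remain open. We have no closed-form test for a general resonant core. We also do not know whether the factor $\sqrt{ek}$ in Theorem~\ref{thm:convex} can be replaced by a constant.

\end{document}
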